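# Computing the Cholesky factor of a finite horizon Gramian to high relative accuracy for tridiagonal systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether a doubling algorithm can produce the Cholesky factor of a finite horizon controllability Gramian with a small relative error in every entry. The usual doubling step is shown to amplify certain relative perturbations by a factor of order $(2+\sqrt3)^n/n^2$ on a chain of $n$ integrators, with $n$ even. A different doubling is then constructed for controllable single-input systems with a real tridiagonal matrix satisfying $a_{i,i+1}a_{i+1,i}\ge0$ and an input acting on the first state. Let $u$ be the unit round-off, let $\alpha\geq1$ bound the spectral radius, and put $s=\lceil\log_2(\alpha/u)\rceil$. In $O(sn^3)$ operations, the method returns every entry of the matrix exponential, the Cholesky factor and its inverse with relative error $O(sn^4(n+\alpha)u)$, provided that this quantity is small and no overflow or underflow occurs. The bound covers both truncation and rounding, and does not depend on the condition number of the Gramian.

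## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times1}$ be a controllable pair. The objects of interest are

$$
\Phi=e^A,\qquad G=G(A,B)=\int_0^1e^{At}BB^Te^{A^Tt}\,dt=U^TU,
$$

where $U$ is upper triangular with positive diagonal. Stillfjord and Tronarp [14] compute $\Phi$ and $U$ together, without forming $G$, from the doubling formula

$$
U^TU=V^TV+e^{A/2}V^TVe^{A^T/2}. \tag{1.1}
$$

Here $V$ is the Cholesky factor of the Gramian over $[0,1/2]$. They bound the truncation error in norm, and they choose the number of doublings so that the rank of $G$ is reproduced in exact arithmetic.

Neither property ensures that the small entries of the computed $U$ have any correct digits. These entries matter, since a Gaussian likelihood requires $\sum_k\log U_{kk}$ and a minimal control energy requires $U^{-1}$. This leads to the following question.

*Can doubling, carried out in working precision, deliver every entry of $U$ and $U^{-1}$ to high relative accuracy?*

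### 1.1. Computational issues

The first obstacle is that the entries of $V$ are a poor representation of the intermediate Gramian. This can be seen on the integrator chain of [14, Experiment 0]. Let $P_n$ be the Legendre polynomials on $[-1,1]$, and put $R_n=P_n-P_{n-2}$.

**Proposition 1.1.** *Let $n$ be even, let $A$ be the lower shift matrix and let $B=e_1$. Multiply each entry $V_{1j}$ of the first row of $V$ by $1+(-1)^{j-1}\varepsilon$, and let $U(\varepsilon)$ be the exact result of (1.1). Then*

$$
\frac{d}{d\varepsilon}\log U_{nn}(\varepsilon)\Big|_{\varepsilon=0}=-\frac{R_n(0)\,\bigl(R_n(2)+R_n(0)\bigr)}{2(2n-1)} .
$$

*The modulus of this number is of exact order $(2+\sqrt3)^n/n^2$.*

*Proof.* The squared last pivot is

$$
U_{nn}^2=\min_{w_n=1}\bigl(\|Vw\|^2+\|Ve^{A^T/2}w\|^2\bigr),
$$

and its derivative may be computed with the minimizer $w$ held fixed. Put $p(t)=w^Te^{At}e_1$. At $\varepsilon=0$ the objective is $\int_0^1p^2$, so $p$ is a multiple of $P_{n-1}(2t-1)$. The multiple does not affect the logarithmic derivative and is taken to be one.

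The components of $w$ and $e^{A^T/2}w$ are the derivatives of $p$ at $0$ and $1/2$, and $V_{1j}=\sqrt2\int_0^{1/2}t^{j-1}/(j-1)!\,dt$. Since $\int_0^1p=0$, the first components of the two perturbed vectors are $\sqrt2(\mu+\varepsilon\nu)$ and $\sqrt2(-\mu+\varepsilon\mu)$, where

$$
\mu=\int_0^{1/2}p=\frac{R_n(0)}{2(2n-1)},\qquad \nu=\int_{-1/2}^0p=-\frac{R_n(2)}{2(2n-1)} .
$$

As $\int_0^1p^2=1/(2n-1)$, the logarithmic derivative equals $2(2n-1)\mu(\nu-\mu)$, which is the stated formula. Finally, $|R_n(0)|\asymp n^{-1/2}$ and $R_n(2)\asymp n^{-1/2}(2+\sqrt3)^n$ [15, Section 8.21]. ∎

The amplification exceeds $2^{53}$ at $n=36$. Actual rounding errors need not have the pattern used here. The proposition does show, however, that entrywise accuracy of $V$ cannot guarantee the accuracy of $U_{nn}$, even if the step is performed exactly.

### 1.2. Contribution

The question is answered affirmatively for the following systems.

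**Assumption 1.2.** The matrix $A$ is real and tridiagonal, with $a_{i+1,i}\ne0$ and $a_{i+1,i}a_{i,i+1}\ge0$ for all $i$. Furthermore, $B=\beta e_1$ with $\beta\neq0$.

The class contains integrated Wiener and integrated Ornstein–Uhlenbeck models, cascades of real first-order filters, and finite difference heat equations controlled from one end. Every controllable single-input pair with real spectrum is similar to such a pair, and orthogonally so if $A$ is symmetric. Errors committed in such a reduction are not covered by the results below.

Define

$$
\alpha=\max\Bigl(1,\ \max_i|a_{ii}|,\ \max_i\sqrt{a_{i+1,i}a_{i,i+1}}\Bigr).
$$

The symmetric tridiagonal matrix with diagonal $a_{ii}$ and off-diagonal $\sqrt{a_{i+1,i}a_{i,i+1}}$ has the same spectrum as $A$. Hence $\alpha\le\max(1,\rho(A))$, where $\rho$ is the spectral radius.

The main result, Theorem 4.3, bounds the relative error of every entry of $\Phi$, $U$ and $U^{-1}$ by $O(sn^4(n+\alpha)u)$, under Assumption 1.2 and in the absence of overflow and underflow. The number of bits lost therefore grows logarithmically with $n$. In Proposition 1.1 it grows like $1.9n$.

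The method rests on three observations.

1. After a signed permutation, Van Loan's block matrix [16] is tridiagonal with nonnegative off-diagonal entries. The required minors of $G$ are quotients of minors of its exponential.
2. That exponential can be stored as a product of elementary bidiagonal factors and squared in this form.
3. Each rounding error can be absorbed into bounds given by the exact exponentials of two slightly perturbed generators. Squaring preserves these bounds, so the errors of $s$ squarings add up and do not grow like $2^s$.

Section 2 constructs the algorithm. Section 3 estimates the minors of the exponential, and Section 4 contains the rounding error analysis. Consequences and limitations are discussed in Section 5.

### 1.3. Related work

**Totally nonnegative matrices.** Tridiagonal matrices with nonnegative off-diagonal entries generate semigroups with nonnegative minors [9], and these minors are sums over non-colliding paths [6]. Koev [7, 8] showed that eigenvalues and products of totally nonnegative matrices can be computed accurately from their bidiagonal factorizations. The squaring step below is a version of his product algorithm, and the use of the affine dependence of minors on each parameter is also his idea. Such methods need an accurate factorization to start from [3]. For Gram matrices, this has been obtained from closed formulae for particular bases [10, 11]. The integrator chain, whose Gramian is a scaled Hilbert matrix, is a case of this kind. The present method needs no closed formula for the Gramian.

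**Entrywise accurate exponentials.** The exponential of a matrix with nonnegative off-diagonal entries can be computed with small entrywise relative errors [13, 17]. Componentwise accurate doubling is also known for certain Riccati equations [12]. However, accurate entries do not give accurate minors, and applying these exponential algorithms to compound matrices has exponential cost. The special treatment of the diagonal below is related to its recomputation for triangular matrices in [1], and to storing the deviation from the identity during squaring [18].

No earlier entrywise rounding error bound for the Cholesky factor of $G$ on this class of systems appears to be available.

## 2. Sketch of algorithm

Write $i{:}j=\{i,\dots,j\}$, and let $M[J,K]$ be the minor of $M$ with rows $J$ and columns $K$. A similarity with a diagonal matrix of signs changes only signs in $\Phi$, $U$ and $U^{-1}$. It is therefore assumed that $a_{i+1,i}>0$ and $a_{i,i+1}\ge0$.

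### 2.1. A tridiagonal generator

Let $m=2n$, define the orthogonal matrix $Q$ by $Qe_j=(-1)^{j-1}e_{n+1-j}$, and put

$$
H=\begin{bmatrix}Q&0\\0&I\end{bmatrix}\begin{bmatrix}-A^T&0\\BB^T&A\end{bmatrix}\begin{bmatrix}Q^T&0\\0&I\end{bmatrix}.
$$

Then $H$ is tridiagonal. Its diagonal, subdiagonal and superdiagonal are

$$
\begin{gathered}
(-a_{nn},\dots,-a_{11},\,a_{11},\dots,a_{nn}),\\
(a_{n,n-1},\dots,a_{21},\,\beta^2,\,a_{21},\dots,a_{n,n-1}),\\
(a_{n-1,n},\dots,a_{12},\,0,\,a_{12},\dots,a_{n-1,n}).
\end{gathered}
$$

Denote the three parts by $\Lambda$, $E_-$ and $E_+$, and put $E=E_-+E_+$. Note that

$$
E\ge0,\qquad |H_{ii}|\le\alpha,\qquad H_{i+1,i}H_{i,i+1}\le\alpha^2. \tag{2.1}
$$

For a matrix $X$ with $n\times n$ blocks and invertible $X_{11}$, define $\Gamma(X)=X_{21}X_{11}^{-1}Q$.

**Lemma 2.1.** *If $X=e^H$, then $X_{22}=\Phi$ and $\Gamma(X)=G$. For any $X$ with invertible $X_{11}$ and any $J\subset1{:}n$ of size $k$,*

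$$
\Gamma(X)[J,1{:}k]=\frac{X[(1{:}n-k)\cup(n+J),\,1{:}n]}{X[1{:}n,1{:}n]}. \tag{2.2}
$$

*If $X$ is the product of a unit lower triangular matrix $Y$ and an upper triangular matrix, then this quotient equals $Y[n+J,\,n-k+1{:}n]$.*

*Proof.* For $X=e^H$, variation of constants gives $X_{11}=Qe^{-A^T}Q^T$, $X_{21}=Ge^{-A^T}Q^T$ and $X_{22}=e^A$. This proves the first claim.

In general, the first $n$ columns of $X$ are $\begin{bmatrix}I\\ \Gamma(X)Q^T\end{bmatrix}X_{11}$. The quotient in (2.2) is therefore $(\Gamma(X)Q^T)[J,n-k+1{:}n]$. The columns involved are the first $k$ columns of $\Gamma(X)$, reversed and with alternating signs. The reversal and the signs each contribute $(-1)^{k(k-1)/2}$, which gives (2.2).

For the last claim, the upper triangular factor cancels in the quotient. The remaining minor of $Y$ is then expanded along its first $n-k$ rows. ∎

### 2.2. Doubling formulae

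The following matrices are called *letters*:

$$
y_i(a)=I+ae_{i+1}e_i^T,\qquad x_i(a)=y_i(a)^T,\qquad \Delta(\ell)=\operatorname{diag}(e^{\ell_1},\dots,e^{\ell_m}).
$$

Here $a\ge0$ is called an *off-diagonal parameter*. A diagonal letter is stored through its logarithm $\ell$, which is essential for the error analysis. Write $\Delta_i(\gamma)=\Delta(\gamma e_i-\gamma e_{i+1})$. A *word* is a sequence of letters, and its *value* is their exact product.

The following classical relations [4, 8] are verified by multiplication:

$$
\begin{aligned}
y_i(a)y_i(b)&=y_i(a+b),\\
y_i(a)y_{i+1}(b)y_i(c)&=y_{i+1}\Bigl(\frac{bc}{a+c}\Bigr)\,y_i(a+c)\,y_{i+1}\Bigl(\frac{ab}{a+c}\Bigr),\\
x_i(a)y_i(b)&=y_i(b/\omega)\,\Delta_i(\log\omega)\,x_i(a/\omega),\qquad \omega=1+ab,\\
\Delta(\ell)y_i(a)&=y_i(ae^{\ell_{i+1}}/e^{\ell_i})\,\Delta(\ell),\\
x_i(a)\Delta(\ell)&=\Delta(\ell)\,x_i(ae^{\ell_{i+1}}/e^{\ell_i}),\\
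\Delta(\ell)\Delta(\ell')&=\Delta(\ell+\ell').
\end{aligned} \tag{2.3}
$$

The first two also hold with $x$ in place of $y$. If $a+c=0$ in the second, its three new parameters are taken to be $b,0,0$. Letters of the same off-diagonal type commute unless their indices are adjacent, and $x_i$ commutes with $y_j$ for $i\ne j$.

A word is in *normal form* if it reads $\mathcal Y\,\Delta(\ell)\,\mathcal X$, where

$$
\mathcal Y=C_1C_2\cdots C_{m-1},\qquad C_j=y_{m-1}(t_{m-1,j})\cdots y_{j+1}(t_{j+1,j})\,y_j(t_{j,j}).
$$

The word $\mathcal X$ has the same pattern of indices, with letters $x_p(t'_{p,j})$.

A normal form is multiplied from the left by a letter as follows.

- **A letter $y_p$.** For $j\le p<m-1$, one use of the second relation gives $y_p(a)C_j=C_j'\,y_{p+1}(a')$. This is repeated until the index is $m-1$, when the letter merges with the first letter of the next factor. The procedure is called *insertion* and costs $O(m)$ operations.
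- **A letter $x_i$.** The pair $\Delta_i(\gamma)x_i(a)$, initially with $\gamma=0$, is moved through $\mathcal Y$. Only the $O(m)$ letters with indices $i-1,i,i+1$ are affected, and each $y_i$ adds a nonnegative number $\log\omega$ to $\gamma$. The letter $x_i$ is then moved past $\Delta(\ell)$ and inserted into $\mathcal X$, and the two diagonal letters are merged.
- **A diagonal letter.** It is moved through $\mathcal Y$ and merged with $\Delta(\ell)$, in $O(m^2)$ operations.

A normal form is squared by multiplying one copy by the letters of another, from the last letter to the first. This takes $O(m^3)$ operations and keeps the parameters of $\mathcal Y$ positive if they were positive.

### 2.3. The initial approximation

With $h=2^{-s}$, the approximation of $e^{hH}$ is

$$
W_0=e^{hE_-}e^{h\Lambda}e^{hE_+}.
$$

Its normal form is

$$
t_{p,j}=hH_{p+1,p}/p,\qquad \ell_i=hH_{ii},\qquad t'_{p,j}=hH_{p,p+1}/p. \tag{2.4}
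$$

Indeed, $\exp(\sum_pp\,e_{p+1}e_p^T)$ is the lower Pascal matrix. Subtracting consecutive rows shows that it equals $\mathcal Y$ with all parameters one. A diagonal similarity gives the formula for $t_{p,j}$, and continuity extends it to vanishing entries. The formula for $t'_{p,j}$ follows from the automorphism $M\mapsto\Sigma M^{-T}\Sigma$, with $\Sigma=\operatorname{diag}(1,-1,1,\dots)$. It sends $y_p(a)$ to $x_p(a)$, and it sends $e^Z$ to $e^{Z^T}$ when $Z$ is subdiagonal.

### 2.4. Recovering the Cholesky factor

By the Cauchy–Binet formula, a minor of a word is a sum over the ways of carrying particles from the column indices to the row indices. The letters act from right to left, and $y_p(a)$ may move a particle from $p$ to a vacant site $p+1$ with weight $a$. For $0\le b\le r\le m-k$ this gives

$$
(C_{b+1}\cdots C_{m-1})[r+1{:}r+k,\ b+1{:}b+k]=\prod_{j=1}^k\ \prod_{p=b+j}^{r+j-1}t_{p,b+j}. \tag{2.5}
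$$

To see this, note that the first particle can move only in $C_{b+1}$. It is blocked there unless the others have already reached their final sites, and induction on $k$ finishes the argument. Conversely, a unit lower triangular matrix whose minors $[r+1{:}r+k,1{:}k]$ are all positive has a factorization $C_1C_2\cdots$ with positive parameters, obtained by Neville elimination [5].

Suppose that a normal form of $X$ is given, with positive parameters in $\mathcal Y$, and let $Y$ be the value of $\mathcal Y$. Let $Y^{(b)}$ be the direct sum of $I_b$ and the trailing principal submatrix of $Y$ of order $m-b$. The map $Y\mapsto Y^{(b)}$ is multiplicative on unit lower triangular matrices, and it deletes the letters $y_p$ with $p\le b$.

Thus, from $Y^{(b)}=C_{b+1}\cdots C_{m-1}$, the corresponding form of $Y^{(b+1)}$ is obtained by deleting the last letter of $C_{b+1}$ and inserting its other letters into $C_{b+2}\cdots C_{m-1}$. This costs $O(m^2)$ operations. By Lemma 2.1, formula (2.5) with $b=n-k$ and $r=n+i-1$ then gives

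$$
\tau_{i,k}=\Gamma(X)[i{:}i+k-1,\,1{:}k]>0,\qquad 1\le i\le n-k+1.
$$

All these numbers are found in $O(n^3)$ operations, since $\tau_{i+1,k}/\tau_{i,k}$ is a product of $k$ parameters.

Let $L$ and $D$ be the lower and diagonal factors in the LDU factorization of $\Gamma(X)$. Put $\tau_{i,0}=1$. By (2.5) in dimension $n$, the parameters $l_{p,j}$ of $L=C_1\cdots C_{n-1}$ and the pivots are

$$
l_{i+k-1,k}=\frac{\tau_{i+1,k}\,\tau_{i,k-1}}{\tau_{i,k}\,\tau_{i+1,k-1}}\quad(i+k\le n),\qquad D_k=\frac{\tau_{1,k}}{\tau_{1,k-1}}. \tag{2.6}
$$

For $X=e^H$ one has $U=D^{1/2}L^T$.

**Algorithm 2.2.**

1. Choose an integer $s$ with $2^{-s}\alpha\le u$, and form the word (2.4).
2. Square it $s$ times in normal form.
3. Multiply out the word and return its trailing $n\times n$ block as $\widehat\Phi$.
4. Compute the numbers (2.6). Return $D^{1/2}L^T$ as $\widehat U$ and $L^{-T}D^{-1/2}$ as $\widehat{U^{-1}}$. Here $L^{-1}$ is obtained by multiplying out the reversed word with negated parameters.

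## 3. Perturbation analysis

Only the properties (2.1) of the tridiagonal matrix $H$ are used in this section. For a step length $h>0$, put $z=mh\alpha$.

### 3.1. Minors as sums over histories

A set $K\subset1{:}m$ is regarded as a configuration of particles. A *hop* across the bond $i$ moves a particle between the sites $i$ and $i+1$, provided that the target is vacant. Put $\Lambda_K=\sum_{i\in K}H_{ii}$.

The matrices of $k\times k$ minors of $e^{t(\Lambda+\theta E)}$ form a semigroup. Differentiation at $t=0$ shows that its generator has diagonal entries $\Lambda_K$. Its only other nonzero entries are $\theta H_{i'i}$, one for each hop from $i$ to $i'$.

Iterated variation of constants therefore expresses $e^{h(\Lambda+\theta E)}[J,K]$ as an integral over *histories*, as in [6]. A history is a finite sequence of timed hops leading from $K$ to $J$. Its weight is the product of the hop weights $\theta H_{i'i}\,dt$ and the factor

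$$
\exp\int_0^h\Lambda_{K(t)}\,dt\in[e^{-z},e^{z}], \tag{3.1}
$$

where $K(t)$ is the configuration at time $t$. The minors of $W_0$ have the same description with $\theta=1$, except that $E_+$, $\Lambda$ and $E_-$ act during three successive intervals of length $h$.

Define

$$
N_i(K)=|K\cap(1{:}i)|,\qquad d(J,K)=\sum_i|N_i(J)-N_i(K)|.
$$

Since the $i$th term is at most $\min(i,m-i)$, it holds that $d(J,K)\le m^2/4$. A hop across the bond $i$ changes only $N_i$, by $\pm1$, and the exclusion rule is the requirement $N_i-N_{i-1}\in\{0,1\}$ for all $i$. A history is *minimal* if every $N_i$ is monotone in time. It then has $d(J,K)$ hops.

Finally, let

$$
g(x)=\sum_{j\ge0}\frac{x^{2j}}{(j!)^2}\le\min\bigl(e^{x^2},e^{2x}\bigr),\qquad x\ge0.
$$

**Lemma 3.1.** *For each $h$, $J$ and $K$ there is a number $T\ge0$ with the following property. Let $M=e^{h(\Lambda+\theta E)}$ with $\theta>0$, or let $M=W_0$ and $\theta=1$. Then*

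$$
e^{-z}\,\theta^{d(J,K)}\,T\le M[J,K]\le e^{z}\,\theta^{d(J,K)}\,T\,g(\theta h\alpha)^m. \tag{3.2}
$$

*If $J=K$, then $T=1$ and*

$$
0\le M[K,K]-e^{h\Lambda_K}\le e^z\bigl(g(\theta h\alpha)^m-1\bigr). \tag{3.3}
$$

*Proof.* Let $T$ be the total hop weight of the minimal histories at $\theta=1$. This number is the same for both kinds of $M$. To see this, retain in $E_\pm$ only the entries for hops that move $N_i$ in the direction from $N_i(K)$ to $N_i(J)$, and call the results $E'_\pm$. The two totals are $e^{h(E'_-+E'_+)}[J,K]$ and $(e^{hE'_-}e^{hE'_+})[J,K]$. They agree, because $E'_-$ and $E'_+$ involve different bonds and hence commute.

Now consider a history that is not minimal. Some bond has two successive hops in opposite directions. Among all such pairs, choose one with the shortest time gap, say on the bond $i$.

A change of $N_i$ between $c$ and $c+1$ is possible only when $N_{i-1}=c$ and $N_{i+1}=c+1$. The two neighbouring counts therefore have these values at both ends of the gap. If either changed during the gap, it would have to change back, which would produce a pair with a shorter gap. Hence both are constant during the gap, and deleting the chosen pair leaves a valid history.

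By repetition, every history consists of a minimal history together with $j_i$ further hops in each direction on each bond $i$. Integrate over these two parts separately, dropping the exclusion rule for the further hops. This counts each history at least once. The total hop weight is therefore at most

$$
\theta^{d(J,K)}\,T\prod_{i=1}^{m-1}\sum_{j\ge0}\frac{(\theta hH_{i+1,i})^j}{j!}\,\frac{(\theta hH_{i,i+1})^j}{j!}\le\theta^{d(J,K)}\,T\,g(\theta h\alpha)^m .
$$

Together with (3.1), this proves (3.2). For $J=K$, the only minimal history has no hops and has weight $e^{h\Lambda_K}$, which gives (3.3). ∎

### 3.2. An error measure preserved by squaring

For $\varepsilon\in\mathbb R$ and nonempty sets $J,K$ of equal size, define

$$
F_h^\varepsilon(J,K)=e^{\varepsilon mh\alpha}\;e^{h(\Lambda+e^\varepsilon E)}[J,K].
$$

A matrix $W$ is called *$(h,\varepsilon)$-accurate* if

$$
F_h^{-\varepsilon}(J,K)\le W[J,K]\le F_h^{\varepsilon}(J,K)\qquad\text{for all }J,K.
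$$

Let $\chi(J,K)$ be $1$ if $J\ne K$ and $0$ otherwise.

**Lemma 3.2.** *Let $W$ be $(h,\varepsilon)$-accurate.*

1. *The matrix $W^2$ is $(2h,\varepsilon)$-accurate.*
2. *If each minor of $W'$ is the corresponding minor of $W$ times a factor between $e^{-\eta(\chi+z)}$ and $e^{\eta(\chi+z)}$, where $\eta\ge0$, then $W'$ is $(h,\varepsilon+\eta)$-accurate.*
3. *If $h=1$ and $0\le\varepsilon\le1$, then each minor of $W$ is the corresponding minor of $e^H$ times a factor $e^{\xi}$ with $|\xi|\le\varepsilon(m^2/4+9m\alpha)$.*

*Proof.* The first claim follows from the Cauchy–Binet formula, since all terms are nonnegative.

Every history has at least $\chi$ hops. Hence $F_h^{\varepsilon+\eta}\ge e^{\eta(\chi+z)}F_h^\varepsilon$ for every real $\varepsilon$, which proves the second claim.

For the third, if $T=0$ then both minors vanish by (3.2). Otherwise let $f(\varepsilon)=\log e^{\Lambda+e^\varepsilon E}[J,K]$. This is the logarithm of a power series in $e^\varepsilon$ with nonnegative coefficients, so it is convex and nondecreasing. By (3.2),

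$$
|f(\pm\varepsilon)-f(0)|\le\varepsilon\bigl(f(1)-f(0)\bigr)\le\varepsilon\bigl(d(J,K)+(2+2e)m\alpha\bigr).
$$

The scalar factor in $F_1^{\pm\varepsilon}$ adds $\varepsilon m\alpha$. ∎

**Lemma 3.3.** *If $z\le1$, then $W_0$ is $(h,13z)$-accurate.*

*Proof.* Here $g(h\alpha)^m\le e^{z^2}$. For $J\ne K$, (3.2) shows that the minors of $W_0$ and $e^{hH}$ agree within a factor $e^{3z}$. For $J=K$, (3.3) places both between $e^{h\Lambda_K}$ and

$$
e^{h\Lambda_K}\bigl(1+e^{2z}(e^{z^2}-1)\bigr)\le e^{h\Lambda_K}(1+13z^2).
$$

Since $e^{hH}$ is $(h,0)$-accurate, Lemma 3.2(2) applies with $\eta=13z$. ∎

## 4. Rounding error analysis

The arithmetic is binary, with unit round-off $u$ and without overflow or underflow. The data are floating-point numbers. The four arithmetic operations, the square root, $e^x$ and $\log(1+x)$ are assumed to have relative error $O(u)$, and each counts as one operation. All implied constants depend only on this model.

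### 4.1. The doubling phase

Lemma 3.2(2) tolerates relative errors of order $u$ in the non-principal minors. In the principal minors it tolerates only errors of order $uz$, and $z$ is initially as small as $mu$. The next lemma shows that rounding a word has exactly this effect.

**Lemma 4.1.** *Let a word have an $(h,\varepsilon)$-accurate value $W$, with $0\le\varepsilon\le1$.*

1. *The sum $\bar\ell$ of the logarithms of its diagonal letters satisfies $|\bar\ell_i|\le10z$.*
2. *If one off-diagonal parameter is multiplied by $e^\eta$ with $|\eta|\le1$, the new value is $(h,\varepsilon+36|\eta|)$-accurate.*
3. *If one entry of the logarithm of a diagonal letter is changed by at most $\eta z$, the new value is $(h,\varepsilon+\eta)$-accurate.*

*Proof.* By the Cauchy–Binet formula, every minor of $W$ is a polynomial in the off-diagonal parameters. It has nonnegative coefficients and is affine in each parameter. The constant term of $W[K,K]$ is $\Pi_K=\exp\sum_{i\in K}\bar\ell_i$.

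Accuracy and (3.2) give

$$
\Pi_K\le W[K,K]\le e^{(2+2e)z}\le e^{8z},\qquad \det W\ge e^{-2z}.
$$

The first bound also holds for the complement $K^c$, and $\Pi_K\Pi_{K^c}=\det W$. Hence $\Pi_K\ge e^{-10z}$. Taking $K=\{i\}$ proves the first claim.

The change in the second claim multiplies a nonzero minor by $1+\varphi(e^\eta-1)$. Here $\varphi\in[0,1]$ is the share of the terms that contain the parameter. The logarithm of this factor has modulus at most $2\varphi|\eta|$. For a principal minor,

$$
\varphi\le1-\frac{\Pi_K}{W[K,K]}\le1-e^{-18z}\le18z .
$$

Vanishing minors remain zero, so Lemma 3.2(2) applies.

The change in the third claim multiplies every minor by a factor between $e^{-\eta z}$ and $e^{\eta z}$, so the same lemma applies again. ∎

**Proposition 4.2.** *There is a constant $c_0$ such that, if $c_0sm^3u\le1$, the word computed in steps 1 and 2 of Algorithm 2.2 has a $(1,c_0sm^3u)$-accurate value.*

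*Proof.* Initially $z\le mu$. By Lemma 3.3 and $O(m^2)$ applications of Lemma 4.1(2), the rounded word (2.4) is $(2^{-s},O(m^2u))$-accurate.

Suppose that the current normal form is $(h,\varepsilon)$-accurate. The concatenation of two copies is $(2h,\varepsilon)$-accurate by Lemma 3.2(1). Let $z$ now refer to the step $2h$. The squaring rewrites this word by the relations (2.3). Each floating-point rewriting is an exact rewriting, which preserves the value, followed by perturbations of the numbers it produces.

The new off-diagonal parameters are formed from nonnegative numbers by sums, products and quotients. These numbers are the old parameters, the constant one, and exponentials of stored logarithms. Each new parameter thus has relative error $O(u)$, which increases $\varepsilon$ by $O(u)$ according to Lemma 4.1(2).

Each new logarithm is either the sum of two stored numbers or $\log(1+ab)$ with $ab\ge0$. It too has relative error $O(u)$, and it remains to show that its exact value is $O(z)$.

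Between multiplications by letters, the word contains at most two diagonal letters. One is that of the left copy, whose logarithm is $O(z)$ by Lemma 4.1(1) applied to that copy. The sum of the two logarithms is $O(z)$ by the same lemma applied to the whole word, so both are $O(z)$. During a multiplication by $x_i$, the only further diagonal letters are of the form $\Delta_i(\gamma)$ with $\gamma\ge0$. The sum of these $\gamma$ is the change in $\bar\ell_i$ since that multiplication began. It is at most $20z$, by Lemma 4.1(1) applied to the exactly rewritten word.

Every new logarithm therefore has absolute error $O(uz)$, which increases $\varepsilon$ by $O(u)$ according to Lemma 4.1(3). One squaring produces $O(m^3)$ numbers and so increases $\varepsilon$ by $O(m^3u)$. For $c_0$ large enough, the hypothesis keeps $\varepsilon\le1$ throughout, and induction completes the proof. ∎

### 4.2. The forward error

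The analysis is summarized in the main theorem. Absolute values and inequalities of matrices are understood entrywise.

**Theorem 4.3.** *Let Assumption 1.2 hold, and let Algorithm 2.2 be carried out in the arithmetic described above. Put*

$$
\delta=sn^4(n+\alpha)u .
$$

*The algorithm uses $O(sn^3)$ operations. There is a constant $c$ such that, whenever $c\delta\le1$,*

$$
|\widehat\Phi-\Phi|\le c\delta\,|\Phi|,\qquad |\widehat U-U|\le c\delta\,|U|,\qquad \bigl|\widehat{U^{-1}}-U^{-1}\bigr|\le c\delta\,|U^{-1}|.
$$

*The computed parameters and pivots (2.6) of $G$ also have relative errors at most $c\delta$. If $A$ is lower bidiagonal, the same statements hold with $\delta=sn^5u$.*

*Proof.* The operation count was obtained in Section 2. Let $\widetilde X$ be the exact value of the word computed in step 2. By Proposition 4.2 and Lemma 3.2(3),

$$
\widetilde X[J,K]=e^{O(\delta)}\,e^H[J,K]\qquad\text{for all }J,K. \tag{4.1}
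$$

Multiplying out $O(m^2)$ nonnegative letters adds an entrywise relative error $O(m^2u)$. This proves the claim for $\Phi$.

Put $\widetilde G=\Gamma(\widetilde X)$, which need not be symmetric. By (2.2) and (4.1),

$$
\widetilde G[J,1{:}k]=e^{O(\delta)}\,G[J,1{:}k]\qquad\text{whenever }|J|=k. \tag{4.2}
$$

The unit lower triangular factor $L$ of any matrix $M$ with nonzero leading principal minors satisfies

$$
\begin{aligned}
L_{jk}&=\frac{M[(1{:}k-1)\cup\{j\},\,1{:}k]}{M[1{:}k,1{:}k]}, && j\ge k,\\
(L^{-1})_{kj}&=(-1)^{k-j}\,\frac{M[(1{:}k)\setminus\{j\},\,1{:}k-1]}{M[1{:}k-1,1{:}k-1]}, && j\le k,
\end{aligned} \tag{4.3}
$$

where the empty minor is one. All minors in (2.6) and (4.3) are of the form (4.2). Thus, if step 4 were performed exactly on the computed word, each of its results would be correct within a factor $e^{O(\delta)}$.

Next consider the rounding errors of step 4. The insertions of Section 2.4 make $O(n^3)$ relative perturbations of size $O(u)$ in positive parameters. Each multiplies every minor of the current matrix by $e^{O(u)}$, including the minors of the trailing submatrices used later. The computed $\tau_{i,k}$, and hence the numbers (2.6), therefore agree with those of $\widetilde G$ within a factor $e^{O(n^3u)}$.

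An entry of $L$ or $L^{-1}$ is a homogeneous polynomial of degree less than $n$ in the $l_{p,j}$, with coefficients of one sign. It consequently changes by a factor $e^{O(n^4u)}$. Its evaluation adds only terms of like sign and contributes a factor $e^{O(n^2u)}$. Scaling by $D^{\pm1/2}$ completes the proof in the general case.

Finally, let $A$ be lower bidiagonal, so that $E_+=0$. The letters $x_i$ are then identities, and the logarithms $\ell=h\operatorname{diag}(\Lambda)$ are exact at every level. Every history of nonzero weight is minimal, so

$$
e^{h(\Lambda+e^\varepsilon E)}[J,K]=e^{\varepsilon d(J,K)}\,e^{hH}[J,K].
$$

Neither the initial approximation nor any rounding error alters a principal minor. The proof of Proposition 4.2 therefore goes through with the factor $e^{\varepsilon mh\alpha}$ omitted from $F_h^\varepsilon$. Since $d(J,K)\le n^2$, this gives (4.1) with $\delta=sn^5u$, and the rest of the argument is unchanged. ∎

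## 5. Consequences and limitations

The output of the algorithm also determines the spectrum of $G$.

**Corollary 5.1.** *In the setting of Theorem 4.3, with $n^2\delta$ sufficiently small, all eigenvalues of $G$ can be computed with relative error $O(n^2\delta)$ in $O(n^3)$ further operations.*

*Proof.* The numbers (2.6) give the bidiagonal factorization of $G=LDL^T$. Its $n^2$ parameters have relative errors $O(\delta)$, so every minor of the represented matrix is correct within a factor $e^{O(n^2\delta)}$. The product of the $k$ largest eigenvalues is the spectral radius of the nonnegative matrix of $k\times k$ minors, which is monotone in its entries. Each such product, and hence each eigenvalue, is correct within a factor $e^{O(n^2\delta)}$.

Given the bidiagonal factorization of a nonsingular totally nonnegative matrix, Koev's algorithm [7] computes its eigenvalues in $O(n^3)$ operations with relative error $O(n^3u)$. This gives the result. ∎

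Systems in real modal form are covered as well. For stable systems of this kind the infinite horizon Gramian is a scaled Cauchy matrix, which can be factored accurately by explicit formulae [2]. The following is a finite horizon counterpart, and it requires no stability.

**Corollary 5.2.** *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1<\dots<\lambda_n$, and let $B$ be a vector with nonzero entries $b_i$. Put $\alpha=\max(1,\max_i|\lambda_i|)$ and choose $s$ as in Algorithm 2.2. In the arithmetic of Section 4, every entry of $U$ can be computed in $O(sn^3)$ total operations with relative error $O(sn^5u)$, provided that this quantity is sufficiently small.*

*Proof.* After a change of signs, $b_i>0$. Let $A_c$ be lower bidiagonal with diagonal $\lambda_1,\dots,\lambda_n$ and unit subdiagonal, and put

$$
Z_{ik}=b_i\prod_{j<k}(\lambda_i-\lambda_j).
$$

Then $Z$ is lower triangular and nonnegative, with positive diagonal. It satisfies $AZ=ZA_c$ and $Ze_1=B$. Hence $U=U_cZ^T$, where $U_c\ge0$ is the Cholesky factor of $G(A_c,e_1)$.

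Theorem 4.3 applies to $U_c$. The entries of $Z$ are computed with relative error $O(nu)$, since only data are subtracted, and the final product involves no cancellation. ∎

**Conditioning.** Suppose that the nonzero data in Assumption 1.2 undergo small relative changes of size at most $\eta$. The expansion over histories shows that the perturbed $e^H$ is $(1,O(\eta))$-accurate. By Lemma 3.2(3), (2.2) and (4.3), every entry of $U$ then changes by a factor $e^{O(n(n+\alpha)\eta)}$. The exponential sensitivity in Proposition 1.1 is thus caused by the intermediate representation and is not present in the problem.

**The sign condition.** No such bound holds for arbitrary tridiagonal matrices. For

$$
A=\begin{bmatrix}0&-\omega\\ \omega&0\end{bmatrix},\qquad B=e_1,
$$

one has $G_{12}=\sin^2(\omega)/(2\omega)$. The relative condition number of $U_{12}$ is therefore unbounded near $\omega=\pi$.

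**Implementation.** The initial approximation is of low order, so at least 53 squarings are used in double precision. This is typically many more than in [14]. The minors $\tau_{i,k}$ can be extremely small and should be stored with separate exponents. The powers of $n$ in the bounds come from adding all rounding errors at full strength and are not claimed to be optimal. No numerical experiments are reported here.

## 6. Conclusions

Doubling the entries of a Cholesky factor can lose a number of digits proportional to the dimension, even when the data determine that factor well. For single-input tridiagonal systems satisfying Assumption 1.2, the loss is avoided by doubling a bidiagonal factorization of Van Loan's exponential. In the absence of overflow and underflow, every entry of $e^A$, $U$ and $U^{-1}$ is then obtained in working precision, with a loss of digits that is only logarithmic in the dimension and the spectral radius. Whether the pivots can be computed equally well for complex spectra, or for several inputs, is left open.

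## References

[1] A. H. Al-Mohy and N. J. Higham, *A new scaling and squaring algorithm for the matrix exponential*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 970–989.

[2] J. Demmel, *Accurate singular value decompositions of structured matrices*, SIAM J. Matrix Anal. Appl., 21 (1999), pp. 562–580.

[3] J. Demmel, I. Dumitriu, O. Holtz, and P. Koev, *Accurate and efficient expression evaluation and linear algebra*, Acta Numer., 17 (2008), pp. 87–145.

[4] S. Fomin and A. Zelevinsky, *Double Bruhat cells and total positivity*, J. Amer. Math. Soc., 12 (1999), pp. 335–380.

[5] M. Gasca and J. M. Peña, *Total positivity and Neville elimination*, Linear Algebra Appl., 165 (1992), pp. 25–44.

[6] S. Karlin and J. McGregor, *Coincidence probabilities*, Pacific J. Math., 9 (1959), pp. 1141–1164.

[7] P. Koev, *Accurate eigenvalues and SVDs of totally nonnegative matrices*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 1–23.

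[8] P. Koev, *Accurate computations with totally nonnegative matrices*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 731–751.

[9] C. Loewner, *On totally positive matrices*, Math. Z., 63 (1955), pp. 338–340.

[10] E. Mainar, J. M. Peña, and B. Rubio, *Accurate computations with Gram and Wronskian matrices of geometric and Poisson bases*, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat., 116 (2022), 126.

[11] E. Mainar, J. M. Peña, and B. Rubio, *Total positivity and high relative accuracy for several classes of Hankel matrices*, Numer. Linear Algebra Appl., 31 (2024), e2550.

[12] G. T. Nguyen and F. Poloni, *Componentwise accurate fluid queue computations using doubling algorithms*, Numer. Math., 130 (2015), pp. 763–792.

[13] M. Shao, W. Gao, and J. Xue, *Aggressively truncated Taylor series method for accurate computation of exponentials of essentially nonnegative matrices*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 317–338.

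[14] T. Stillfjord and F. Tronarp, *Computing the matrix exponential and the Cholesky factor of a related finite horizon Gramian*, arXiv:2310.13462.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[16] C. F. Van Loan, *Computing integrals involving the matrix exponential*, IEEE Trans. Automat. Control, 23 (1978), pp. 395–404.

[17] J. Xue and Q. Ye, *Computing exponentials of essentially non-negative matrices entrywise to high relative accuracy*, Math. Comp., 82 (2013), pp. 1577–1596.

[18] W.-X. Zhong, *On precise integration method*, J. Comput. Appl. Math., 163 (2004), pp. 59–78.
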